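# Sharp Smoothing and Self-Similar Asymptotics for Total Variation Regularised Optimal Transport on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the total variation regularisation of probability measures on $\mathbb R^d$ with a quadratic Wasserstein fidelity, together with the associated fourth-order gradient flow, understood as a minimising movement or a curve of maximal slope. The total variation is not geodesically convex. We prove that its sum with a $\lambda$-convex $C^1$ potential, $\lambda>0$, nevertheless satisfies an energy–dissipation inequality of Bakry–Émery type with the optimal constant $2\lambda$. This holds in every dimension and for every norm used to define the total variation.

It follows that every flow without potential, started from a measure with finite second moment, approaches one self-similar solution at the rate $t^{-1/3}$ in $L^1$. This solution is uniform on an expanding set, which is a ball in the isotropic case. Its translates show that the rate is optimal. Its total variation bounds that of every other flow, and it is the only flow issued from the Dirac mass at the origin. The corresponding sharp estimates hold for the variational scheme with arbitrary step sizes.

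**AMS Subject Classification:** 35B40, 35K30, 49Q22, 49Q20, 26D10

**Keywords:** Optimal transport, total variation, gradient flows, self-similar solutions, sharp functional inequalities.

## 1 Introduction

A smoothing method is largely characterised by the shapes that it favours. Burger, Franek and Schönlieb [6] proposed to smooth a probability measure $\nu$ by solving

$$\tfrac12W_2(\nu,u)^2+\epsilon E(u)\to\min_u \tag{1.1}$$

over probability densities $u$, with the total variation as their main choice of $E$. To find the favoured shapes they computed self-similar solutions, for which $u$ is a dilation of $\nu$. For the total variation in one dimension they obtained uniform densities on intervals. Iterating (1.1) gives the scheme of Jordan, Kinderlehrer and Otto [15] for the equation

$$\partial_tu=-\nabla\cdot\Big(u\,\nabla\,\nabla\cdot\frac{\nabla u}{|\nabla u|}\Big). \tag{1.2}$$

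We ask whether the self-similar solutions govern the behaviour of general data, and at what rate. We answer this on the whole space $\mathbb R^d$, $d\ge1$, for $E(u)=\int\gamma(Du)$ with an arbitrary norm $\gamma$.

**State of the art.** For the other four regularisers in [6] the answer is known, see Table 1. The first two are geodesically convex. The next two are, up to constants, squared Wasserstein gradients of convex entropies, and their analysis relies on this structure.

| Energy | Gradient flow | Limiting profile | Reference |
|---|---|---|---|
| Log-entropy | Heat equation | Gaussian | classical, cf. [4] |
| Squared $L^2$-norm | Porous medium equation | Barenblatt | e.g. [18] |
| Dirichlet energy | Thin film equation | Smyth–Hill | [9, 17] |
| Fisher information | DLSS equation | Gaussian | [13, 17] |
| Isotropic total variation | (1.2) | Uniform on a ball | this paper |

Table 1: Regularisers and the profiles that attract their gradient flows on $\mathbb R^d$.

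Equation (1.2) was studied numerically in [5]. Carlier and Poon [8] characterised the minimisers of (1.1), gave explicit examples, and proved convergence of the scheme under a positive lower bound on the iterates. Another derivation of the optimality conditions is given in [10]. Lin and Santambrogio [16] constructed solutions on the torus for data bounded above and away from zero, and obtained decay of the total variation, of order $t^{-1/3}$ for small times. We know of no earlier result on convergence to a self-similar profile, or on sharp constants.

**A sharp inequality for the total variation.** Let $u$ be a compactly supported probability density, and let $p$ be a Lipschitz subgradient of $E$ at $u$ relative to nonnegative functions. Our basic result, Theorem 2.5, states that

$$\int V^*(-\nabla p)\,u\,dx\ \ge\ 2E(u)-\inf_v\Big(E(v)+\int Vv\,dx\Big) \tag{1.3}$$

for every convex superlinear $V:\mathbb R^d\to\mathbb R$. Here $V^*$ is the Legendre transform and $v$ ranges over probability densities. In the isotropic case this contains

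$$\int|\nabla p|^2u\,dx\ \ge\ \frac{d+2}{d^3}\,E(u)^4, \tag{1.4}$$

and the constant is attained by balls. If $V\in C^1$ is $\lambda$-convex with $\lambda>0$, we deduce that the Wasserstein slope of $F=E+\int V$ satisfies

$$|\partial F|^2\ge2\lambda\,(F-\min F)$$

at every measure of finite energy (Theorem 2.9). This is the inequality that geodesic convexity of $E$ would give. That convexity, asked about in [6, Remark 2.4], fails (Remark 2.10).

**Gradient flows.** The functional $E+\frac12\int|x|^2$ has a unique minimiser $U=1_K/|K|$. Write $U_R=R^{-d}U(\cdot/R)$ and $R(t)=(3t)^{1/3}$. Theorem 4.2 shows that every minimising movement and every curve of maximal slope of $E$, started from a measure $\nu$ with finite second moment, satisfies

$$E(u(t))\le E(U_{R(t)}),\qquad W_2(u(t),U_{R(t)})\le W_2(\nu,\delta_0),$$

$$\|u(t)-U_{R(t)}\|_{L^1}\le C\,W_2(\nu,\delta_0)\,t^{-1/3}.$$

For Dirac masses $\nu\ne\delta_0$ the first two bounds are equalities and the third has the exact order. The estimates come from their analogues for (1.1), which hold for every $\epsilon>0$. We do not address whether minimising movements with vacuum solve (1.2) in the sense of distributions.

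**Method of proof.** We approximate $E$ by generalised Fisher informations $\int vL(\nabla\log v)$. Instead of transporting $v$ to the minimiser, we assign to $x$ a point at which the minimiser has the logarithmic gradient that $v$ has at $x$. Testing with this map reduces (1.3) to completing a square of matrices.

Several ingredients have precedents. The identity (2.10) below extends the familiar logarithmic form of the DLSS equation, cf. [13]. The use of contact points in Lemma 2.3 is borrowed from the convex envelope method [1] and the Alexandrov–Bakelman–Pucci method [7]. The form of (1.3) parallels Gentil's logarithmic Sobolev inequality [12]. The passage from dissipation to transport inequalities is due to Otto and Villani [19], and the argument for the sharp rate of a proximal step appears in [11].

**Organization of the paper.** Section 2 proves (1.3) and derives uniqueness, energy decay and stability for the problem with a potential. Section 3 treats (1.1) and its self-similar solutions by rescaling. Section 4 passes to continuous time.

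## 2 Analysis of the Variational Problems

### 2.1 Preliminaries

#### 2.1.1 The Wasserstein distance and slopes

Let $\mathbb P_2$ be the set of probability measures on $\mathbb R^d$ with $M(\mu):=\int|x|^2d\mu<\infty$, endowed with $W_2$. We identify densities with measures, and write $\mathsf d_s\mu$ for the push-forward of $\mu$ under $x\mapsto sx$.

Let $F:\mathbb P_2\to(-\infty,\infty]$ be proper, bounded below and narrowly lower semicontinuous. Its slope and its Moreau–Yosida approximation are

$$|\partial F|(u)=\limsup_{v\to u}\frac{(F(u)-F(v))_+}{W_2(u,v)},\qquad F_h(\nu)=\min_{v\in\mathbb P_2}\Big\{F(v)+\frac{W_2(v,\nu)^2}{2h}\Big\}.$$

The minimum is attained because minimising sequences are tight. We use three facts from [3, Lemmas 3.1.2, 3.1.3, 3.1.5]. The function $F_h$ is $W_2$-continuous. Every minimiser $u$ for $F_h(\nu)$ satisfies

$$|\partial F|(u)\le W_2(u,\nu)/h. \tag{2.1}$$

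Finally, if $F(\nu)<\infty$, then

$$\tfrac12|\partial F|^2(\nu)=\limsup_{h\downarrow0}\frac{F(\nu)-F_h(\nu)}h. \tag{2.2}$$

#### 2.1.2 The total variation

Fix a norm $\gamma$ on $\mathbb R^d$. Set $E(v)=\int\gamma(Dv)$ for $v\in BV(\mathbb R^d)$ and $E=\infty$ on all other measures, and write $P(Z)=E(1_Z)$. The functional $E$ is convex and narrowly lower semicontinuous. It does not increase under convolution with a probability measure, and $E(\mathsf d_sv)=E(v)/s$. We also use the standard relations (cf. [2])

$$E(v)=\int_0^\infty P(\{v>s\})\,ds\quad(v\ge0),\qquad P(Z\cap Z')+P(Z\cup Z')\le P(Z)+P(Z').$$

**Lemma 2.1.** *If $0\le v\in BV(\mathbb R^d)$ and $Q$ is a cube, then $E(v1_Q)\le E(v)$.*

*Proof.* It suffices to treat an open half-space $H$, with outer normal $n$. Let $m$ be the integral over $\partial H$ of the inner trace of $v$. Then $E(v1_H)=\int_H\gamma(Dv)+m\gamma(n)$. The measures $Dv$ and $D(v1_H)$ both have integral zero, so $Dv(H^c)=-mn$. Hence $m\gamma(n)\le\int_{H^c}\gamma(Dv)$. ∎

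In the rest of Section 2, $V:\mathbb R^d\to\mathbb R$ is convex and superlinear, so that $V^*$ is finite and continuous. We put

$$F(v)=E(v)+\int V\,dv,\qquad c_V=\inf_{\mathbb P_2}F.$$

By Lemma 2.1 and mollification, $c_V$ is also the infimum over smooth compactly supported probability densities.

**Definition 1.** Let $u\in BV(\mathbb R^d)$ be a compactly supported probability density. A Lipschitz function $p$ on an open neighbourhood $\Omega$ of $\operatorname{supp}u$ is a *pressure* for $u$ if $\int pv\le E(v)$ for all $0\le v\in BV$ with compact support in $\Omega$, with equality for $v=u$.

For a pressure, the function $s\mapsto E(u)/s-\int p(sx)u(x)\,dx$ has a local minimum at $s=1$. Differentiating, by Rademacher's theorem and dominated convergence, gives

$$-\int x\cdot\nabla p\;u\,dx=E(u). \tag{2.3}$$

### 2.2 Approximation by Generalised Fisher Informations

Let $\eta_\delta$ be an even nonnegative smooth mollifier of radius $\delta\in(0,1)$. Define

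$$L=\gamma*\eta_\delta+\tfrac\delta2|\cdot|^2,\qquad \mathsf A=D^2L,\qquad N(\xi)=\xi\cdot\nabla L(\xi)-L(\xi).$$

Then $L$ is smooth and even, and $\delta I\le\mathsf A\le C_\delta I$. For a constant $C_0$ depending only on $\gamma$, we have $\gamma\le\gamma*\eta_\delta\le\gamma+C_0\delta$. Convexity gives

$$N\ge-L(0)\ge-C_0\delta. \tag{2.4}$$

Let $\mathcal O$ be a flat torus or an open ball, and let $X=H^1(\mathcal O)$ or $X=H^1_0(\mathcal O)$, respectively. In terms of $v=w^2$, the functional $\int vL(\nabla\log v)$ becomes

$$I_\delta(w)=\int_{\mathcal O}f(w,\nabla w)\,dx,\qquad f(w,\xi)=w^2L(2\xi/w),\quad f(0,\xi)=2\delta|\xi|^2 .$$

The integrand is continuous and convex in $\xi$, and

$$2|w|\gamma(\xi)+2\delta|\xi|^2\le f(w,\xi)\le2|w|\gamma(\xi)+2\delta|\xi|^2+C_0\delta w^2 .$$

Thus $I_\delta$ is weakly lower semicontinuous on $X$ and coercive on $\{\|w\|_{L^2}=1\}$. Moreover $I_\delta(|w|)=I_\delta(w)\ge E(w^2)$. If $0\le v\in C_c^\infty(\mathcal O)$, then $\sqrt v$ is Lipschitz, and so

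$$I_\delta(\sqrt v)\to E(v)\qquad\text{as }\delta\to0. \tag{2.5}$$

For $w\ne0$ we have

$$|f_\xi-4\delta\xi|\le C|w|,\qquad|f_w|\le C(|w|+|\xi|). \tag{2.6}$$

The integrand is also differentiable at $(0,0)$, and $\nabla w=0$ a.e. on $\{w=0\}$. Dominated convergence therefore shows that $I_\delta$ is Gâteaux differentiable on $X$.

**Lemma 2.2.** *Let $q$ be Lipschitz. Suppose that $0\le w\in X$, $w\not\equiv0$, and $I_\delta'(w)\zeta=2\int qw\zeta$ for all $\zeta\in X$. Then $w$ is continuous on $\overline{\mathcal O}$, positive in $\mathcal O$, and zero on $\partial\mathcal O$. The function $\phi=-\log w^2$ belongs to $C^2(\mathcal O)\cap W^{3,2}_{loc}(\mathcal O)$ and solves*

$$\nabla\cdot\big(\nabla L(\nabla\phi)\big)-N(\nabla\phi)=q. \tag{2.7}$$

*Proof.* By (2.6), $w$ is a weak solution of a linear equation

$$\nabla\cdot(4\delta\nabla w+b_1w)=b_2\cdot\nabla w+b_3w$$

with bounded measurable coefficients. The De Giorgi–Nash–Moser estimates and Harnack's inequality [14, Theorems 8.15, 8.20, 8.22, 8.29] give continuity up to the boundary and positivity. Since $b_1w$ is bounded, iterating the Calderón–Zygmund estimate for the Laplacian gives $\nabla w\in L^s_{loc}$ for all $s<\infty$.

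Testing the equation with $\zeta/w$, where $\zeta\in C_c^\infty(\mathcal O)$, yields (2.7) in weak form. Here $g:=q+N(\nabla\phi)\in L^s_{loc}$ for all $s<\infty$. Difference quotients show that $\phi\in W^{2,2}_{loc}$ and $\nabla\cdot(\mathsf A(\nabla\phi)\nabla\partial_k\phi)=\partial_kg$. Hence $\nabla\phi$ is locally Hölder continuous [14, Theorem 8.24].

Schauder theory for $\operatorname{tr}(\mathsf A(\nabla\phi)D^2\phi)=g$ now gives $\phi\in C^2$. The coefficients and $g$ are then locally Lipschitz, so $\phi\in W^{3,2}_{loc}$ [14, Theorem 9.19]. ∎

For a ball $B$, set

$$c_{\delta,B}=\min\Big\{I_\delta(w)+\int_BVw^2:\ w\in H^1_0(B),\ \|w\|_{L^2}=1\Big\}.$$

The next lemma provides the map from logarithmic gradients to points.

**Lemma 2.3.** *For every compact $\Xi\subset\mathbb R^d$ and every $\theta>0$ there is a smooth $G:\mathbb R^d\to\mathbb R$ with $D^2G>0$ such that*

$$\operatorname{tr}\big(\mathsf A\,(D^2G)^{-1}\big)+V(\nabla G)\le c_{\delta,B}+N+\theta\qquad\text{on }\Xi. \tag{2.8}$$

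*Proof.* Let $w\ge0$ attain $c_{\delta,B}$. Since $I_\delta$ is 2-homogeneous, Lemma 2.2 applies with $q=c_{\delta,B}-V$. The function $\psi=-\log w^2$ is $C^2$ in $B$ and tends to $+\infty$ at $\partial B$. Consequently

$$G_0(\xi)=\max_{y\in B}\,\big(\xi\cdot y-\psi(y)\big)$$

is convex and Lipschitz, and the maximum is attained.

By Alexandrov's theorem, $G_0$ has a second-order expansion at almost every $\xi$. Its Hessian $\mathsf B_0(\xi)\ge0$ is the density of the absolutely continuous part of the nonnegative matrix measure $D^2G_0$. At such a point the maximiser is $y=\nabla G_0(\xi)$, and $\nabla\psi(y)=\xi$.

The inequality $G_0(\xi+sa)+\psi(y+sb)\ge(\xi+sa)\cdot(y+sb)$ is an equality at $s=0$. Expanding to second order gives

$$\tfrac12a\cdot\mathsf B_0a+\tfrac12b\cdot D^2\psi(y)b\ge a\cdot b\qquad\text{for all }a,b\in\mathbb R^d.$$

It follows that $\mathsf B_0$ is invertible. Taking $a=\mathsf B_0^{-1}b$ shows that $\mathsf B_0^{-1}\le D^2\psi(y)$. Equation (2.7) for $\psi$ at $y$ therefore implies

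$$\operatorname{tr}(\mathsf A\mathsf B_0^{-1})+V(\nabla G_0)\le c_{\delta,B}+N\qquad\text{a.e. in }\mathbb R^d. \tag{2.9}$$

In particular, $\mathsf B_0^{-1}$ is locally bounded.

Put $G=G_0*\eta_\sigma$. Then $D^2G\ge\mathsf B_0*\eta_\sigma>0$. Inversion is decreasing and convex on positive definite matrices, and $V$ is convex. Hence

$$(D^2G)^{-1}\le\mathsf B_0^{-1}*\eta_\sigma,\qquad V(\nabla G)\le V(\nabla G_0)*\eta_\sigma .$$

Convolve (2.9) with $\eta_\sigma$. Since $\mathsf A$ and $N$ are uniformly continuous near $\Xi$, we obtain (2.8) for small $\sigma$. ∎

**Proposition 2.4.** *Let $w$ and $q$ be as in Lemma 2.2 on a flat torus, and suppose that $v=w^2$ has mass one. Then, for every ball $B$,*

$$\int V^*(-\nabla q)\,v\,dx\ge2I_\delta(w)-c_{\delta,B}-C_0\delta .$$

*Proof.* Write $v=e^{-\phi}$, $z=\nabla L(\nabla\phi)$ and $\mathsf S=D^2\phi$, and sum over repeated indices. We have $\partial_i[N(\nabla\phi)]=\partial_j\phi\,\partial_iz_j$. Differentiating (2.7) thus gives

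$$v\,\partial_iq=\partial_j(v\,\partial_iz_j). \tag{2.10}$$

Take $G$ from Lemma 2.3, with $\Xi$ the range of $\nabla\phi$, and consider the periodic $C^1$ vector field $y=\nabla G(\nabla\phi)$. Below, $\mathsf A$, $N$ and $\mathsf B=D^2G$ are evaluated at $\nabla\phi$. Then $Dz=\mathsf A\mathsf S$ and $Dy=\mathsf B\mathsf S$, so integration by parts in (2.10) yields

$$-\int\nabla q\cdot y\;v=\int\operatorname{tr}(\mathsf A\mathsf S\mathsf B\mathsf S)\,v .$$

The matrix $(\mathsf S-\mathsf B^{-1})\mathsf B(\mathsf S-\mathsf B^{-1})$ is positive semidefinite. Taking its trace against $\mathsf A$ gives

$$\operatorname{tr}(\mathsf A\mathsf S\mathsf B\mathsf S)\ge2\operatorname{tr}(\mathsf A\mathsf S)-\operatorname{tr}(\mathsf A\mathsf B^{-1}).$$

Moreover,

$$\int\operatorname{tr}(\mathsf A\mathsf S)\,v=\int(\nabla\cdot z)\,v=\int z\cdot\nabla\phi\;v=I_\delta(w)+\int Nv .$$

Combining these relations with (2.8), we find

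$$\int\big(-\nabla q\cdot y-V(y)\big)v\ge2I_\delta(w)+\int Nv-c_{\delta,B}-\theta .$$

The bracket is at most $V^*(-\nabla q)$. Now use (2.4) and let $\theta\to0$. ∎

### 2.3 The Sharp Inequality

**Theorem 2.5.** *Let $V:\mathbb R^d\to\mathbb R$ be convex and superlinear. If $p$ is a pressure for the compactly supported probability density $u$, then*

$$\int V^*(-\nabla p)\,u\,dx\ge2E(u)-c_V. \tag{2.11}$$

*Proof.* We first move to a torus. Choose $\vartheta\in C_c^\infty(\Omega;[0,1])$ equal to one near $\operatorname{supp}u$. Regard a large cube, containing $\operatorname{supp}\vartheta$ in its interior, as a torus $\mathbb T$. The function $\tilde p=\vartheta p-\gamma(\nabla\vartheta)$ is Lipschitz on $\mathbb T$ and equals $p$ near $\operatorname{supp}u$. For $0\le v\in BV(\mathbb T)$,

$$\int\vartheta pv\le E(\vartheta v)\le E(v)+\int\gamma(\nabla\vartheta)v .$$

Thus $\int\tilde pv\le E(v)$, with equality for $v=u$.

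Other densities may also give equality, so we add a term that selects $u$. Let $\kappa$ be the heat kernel of $\mathbb T$ at time one. It is smooth and even, and convolution with it is injective. Let $w_\delta\ge0$ minimise

$$J_\delta(w)=I_\delta(w)-\int\tilde pw^2+\tfrac12\|\kappa*(w^2-u)\|_{L^2}^2$$

over $w\in H^1(\mathbb T)$ with $\|w\|_{L^2}=1$, and set $v_\delta=w_\delta^2$.

Testing with square roots of mollifications of $u$ and using (2.5), we get $\limsup_{\delta\to0}J_\delta(w_\delta)\le0$. On the other hand, $I_\delta(w_\delta)\ge E(v_\delta)\ge\int\tilde pv_\delta$. Hence $E(v_\delta)$ is bounded and $\kappa*(v_\delta-u)\to0$. Compactness in $BV$ gives $v_\delta\to u$ in $L^1$.

The Euler–Lagrange equation for $w_\delta$ is that of Lemma 2.2, with

$$q_\delta=\tilde p-\kappa*\kappa*(v_\delta-u)+\text{const}.$$

Since $\nabla q_\delta\to\nabla\tilde p$ in $L^\infty$, Proposition 2.4 and the lower semicontinuity of $E$ give

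$$\int V^*(-\nabla p)\,u\ge2E(u)-\limsup_{\delta\to0}c_{\delta,B}$$

for every ball $B$. By (2.5), the upper limit is at most $F(v)$ for every probability density $v\in C_c^\infty(B)$. Taking the infimum over $B$ and $v$ proves (2.11). ∎

For the rest of Section 2 we assume that

$$V\in C^1(\mathbb R^d)\quad\text{and}\quad V-\tfrac\lambda2|x|^2\ \text{is convex for some }\lambda>0. \tag{A}$$

**Corollary 2.6.** *Assume (A). If $p$ is a pressure for $u$, then*

$$F(u)-c_V\le\frac1{2\lambda}\int|\nabla p+\nabla V|^2u\,dx .$$

*Proof.* By (A), $V(y)\ge V(x)+\nabla V(x)\cdot(y-x)+\frac\lambda2|y-x|^2$. Therefore

$$V^*(-\xi)\le-\xi\cdot x-V(x)+\frac1{2\lambda}|\xi+\nabla V(x)|^2 .$$

Insert $\xi=\nabla p(x)$, integrate against $u$, and use (2.3) and (2.11). ∎

### 2.4 Existence and Uniqueness

For a set $Z$ of finite measure, write $\mathcal F(Z)=P(Z)+\int_Z(V-c_V)$. This quantity is nonnegative. For $|Z|>0$, write $u_Z=1_Z/|Z|$. The coarea formula gives, for probability densities $u$,

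$$F(u)-c_V=\int_0^\infty\mathcal F(\{u>s\})\,ds. \tag{2.12}$$

**Theorem 2.7.** *Assume (A). Then $F$ has exactly one minimiser. It equals $u_K$ for a bounded set $K$ that contains a ball, up to a null set. Every minimising sequence converges to $u_K$ in $L^1$.*

*Proof.* A minimising sequence has bounded total variation and second moments. It is therefore relatively compact in $L^1$, and its limit points are minimisers.

Let $u$ be a minimiser and put $p=c_V-V$. Choose a cube $Q$ outside which $p<0$. By Lemma 2.1,

$$\int_Qpu\le E(u1_Q)\le E(u)=\int pu .$$

Thus $u$ vanishes outside $Q$, and $p$ is a pressure for $u$.

Let $u'$ be another minimiser and let $\zeta\in C_c^\infty(\mathbb R^d)$. For small $|s|$, the potential $V+s\zeta$ satisfies (A) with $\lambda/2$. We apply Corollary 2.6 to this potential and to the same pair $(u,p)$, and obtain

$$c_V+s\int\zeta u-\frac{s^2}\lambda\int|\nabla\zeta|^2u\ \le\ c_{V+s\zeta}\ \le\ c_V+s\int\zeta u'.$$

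Both signs of $s$ are allowed, so $\int\zeta u=\int\zeta u'$. Hence $u=u'$. By (2.12), some level set $K$ of positive measure has $\mathcal F(K)=0$, and uniqueness gives $u=u_K$.

Finally, take balls $B_r$ centred at a point of density one of $K$, and let $m(r)=|B_r\setminus K|$. The inequality $\mathcal F(K)\le\mathcal F(K\cup B_r)$ bounds the perimeter of $K$ in $B_r$ by $C(m'+m)$ for a.e. $r$. If $m(r)>0$ for all $r>0$, the isoperimetric inequality gives $m^{1-1/d}\le C(m'+m)$. Then $m(r)\ge cr^d$ for small $r$, which contradicts the choice of the centre. ∎

### 2.5 Energy Decay

We need optimality conditions of the kind derived in [8, 10], together with a bound on the support.

**Lemma 2.8.** *Assume (A). Let $\nu\in\mathbb P_2$ have compact support $Y$, and let $H>0$. Every sufficiently large closed centred cube $Q$ has the following property. For $0<h\le H$, each minimiser $u$ of $F+W_2(\cdot,\nu)^2/(2h)$ among probability densities supported in $Q$ has a pressure $p$ with*

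$$\int|\nabla p+\nabla V|^2u\,dx=W_2(u,\nu)^2/h^2 .$$

*Proof.* Let $\ell=\max_{Q\times Y}|x-y|$. The set $\mathcal X$ of $\ell$-Lipschitz functions $\chi$ on $Y$ with $\int\chi\,d\nu=0$ is convex and compact in $C(Y)$. Define

$$\chi^c(x)=\min_{y\in Y}\big(\tfrac12|x-y|^2-\chi(y)\big).$$

For $v$ supported in $Q$, Kantorovich duality reads $\frac12W_2(v,\nu)^2=\max_{\chi\in\mathcal X}\int\chi^cv$.

On densities of finite energy, the function $F(v)+h^{-1}\int\chi^cv$ is convex in $v$, and it is concave and continuous in $\chi$. By the minimax theorem there is $\chi\in\mathcal X$ for which its infimum over $v$ equals the minimal value $m$ of our problem. It follows that $u$ attains this infimum and that $\chi$ is an optimal potential for $(u,\nu)$. Thus

$$p=m-V-\chi^c/h$$

satisfies $\int pv\le E(v)$ for all $v\ge0$ supported in $Q$, with equality at $u$. Also $\nabla\chi^c(x)=x-y$ almost everywhere for an optimal plan, which gives the stated identity.

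It remains to show that $\operatorname{supp}u$ lies in the interior of $Q$. If $Y\subset\{|y|\le a\}$, then

$$\tfrac12(|x|-a)_+^2\le\chi^c(x)+\max\chi\le\tfrac12(|x|+a)^2 .$$

Let $v_1$ be uniform on the unit ball, which we may assume lies in $Q$. From $m\le F(v_1)+h^{-1}\int\chi^cv_1$ we obtain

$$p(x)\le F(v_1)-\min V+\frac{(1+a)^2-(|x|-a)_+^2}{2h}.$$

So $p<0$ outside a cube $Q_0$ that depends neither on $Q$ nor on $h\le H$. As in Theorem 2.7, Lemma 2.1 forces $u$ to vanish outside $Q_0$. It suffices to take $Q$ with $Q_0$ in its interior. ∎

**Theorem 2.9.** *Assume (A). Let $F(\nu)<\infty$ and $h>0$, and let $u$ be any minimiser for $F_h(\nu)$. Then*

$$F_h(\nu)-c_V\le\frac{F(\nu)-c_V}{1+\lambda h}, \tag{2.13}$$

$$F(u)-c_V\le\frac{F(\nu)-c_V}{(1+\lambda h)^2}, \tag{2.14}$$

$$\frac\lambda2W_2(\nu,u_K)^2\ \le\ F(\nu)-c_V\ \le\ \frac1{2\lambda}|\partial F|^2(\nu). \tag{2.15}$$

*All four inequalities are equalities if $V=\frac\lambda2|x|^2$ and $\nu$ is a translate of $u_K$.*

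*Proof.* Suppose first that $\nu$ has compact support. Fix $H>0$ and a cube $Q\supset\operatorname{supp}\nu$ as in Lemma 2.8. For $h\le H$, let $u_h$ be a minimiser among densities supported in $Q$, and let $c_V+g(h)$ be the minimal value.

The function $g$ is concave in $1/h$, hence locally Lipschitz, and $g'(h)=-W_2(u_h,\nu)^2/(2h^2)$ almost everywhere. Corollary 2.6 and Lemma 2.8 give $F(u_h)-c_V\le-g'(h)/\lambda$. Therefore

$$g(h)\le-\Big(\frac1\lambda+h\Big)g'(h),$$

and $(1+\lambda h)g(h)$ is nonincreasing. Since $F_h(\nu)-c_V\le g(h)\le F(\nu)-c_V$ for all $h\le H$, this proves (2.13).

For general $\nu$, let $\nu_n$ be its normalised restriction to $[-n,n]^d$. Then $W_2(\nu_n,\nu)\to0$, and $\limsup F(\nu_n)\le F(\nu)$ by Lemma 2.1. The continuity of $F_h$ gives (2.13).

The second inequality in (2.15) follows from (2.13) and (2.2). Applying it to $u$ and using (2.1), we get

$$F_h(\nu)-c_V=F(u)-c_V+\frac{W_2(u,\nu)^2}{2h}\ge(1+\lambda h)(F(u)-c_V),$$

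which proves (2.14).

By (2.13) we also have $\frac\lambda2W_2(u,\nu)^2\le F(\nu)-c_V$ for every $h$. As $h\to\infty$, (2.14) and Theorem 2.7 show that $u\to u_K$ in $L^1$. Lower semicontinuity of $W_2$ gives the first inequality in (2.15).

Finally, let $V=\frac\lambda2|x|^2$. A density $v$ with mean $b$ satisfies $F(v)\ge c_V+\frac\lambda2|b|^2$, with equality only for $v=u_K(\cdot-b)$. If $\nu=u_K(\cdot-a)$, then also $W_2(v,\nu)\ge|a-b|$. So the minimiser is the translate with $b=a/(1+\lambda h)$. The equalities follow by computation and from (2.2). ∎

**Remark 2.10.** The functional $E$ is not geodesically $\mu$-convex for any $\mu\in\mathbb R$. Translate two unit cubes, each of density $1/2$, towards each other along a coordinate axis until they share a face. Along this geodesic $E$ is constant on $[0,1)$ and drops at the endpoint, which violates the convexity inequality near $1$.

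### 2.6 Stability

The excess energy also controls the $L^1$ distance, as in the Csiszár–Kullback inequality.

**Theorem 2.11.** *Assume (A). There is $C=C(d,\gamma,V)$ such that every probability density $u\in\mathbb P_2$ satisfies*

$$\|u-u_K\|_{L^1}^2\le C\,(F(u)-c_V).$$

*Proof.* With $Z_s=\{u>s\}$, we have $u=\int u_{Z_s}|Z_s|\,ds$ and $\int|Z_s|\,ds=1$. By (2.12) and Jensen's inequality, it suffices to treat $u=u_Z$.

Set $\beta=\mathcal F(Z)/|Z|$, which we may assume to be small. Since

$$\|u_Z-u_K\|_{L^1}=2-\frac{2|Z\cap K|}{\max(|Z|,|K|)},$$

Theorem 2.7 shows that $|Z\triangle K|$ is small. It remains to prove $|Z\triangle K|\le C\sqrt\beta$.

Let $Z'$ be either $Z\cap K$ or $Z\cup K$, and put $a=|Z'\triangle K|=\big||Z'|-|K|\big|$. Submodularity of $P$, together with $\mathcal F\ge0$ and $\mathcal F(K)=0$, gives $\mathcal F(Z')\le\mathcal F(Z)\le C\beta$. By (2.15), $W_2(u_{Z'},u_K)\le C\sqrt\beta$.

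Fix a ball $B$ whose concentric double lies in $K$. Test $u_{Z'}-u_K$ with the 1-Lipschitz function $\zeta=\operatorname{dist}(\cdot,B^c)$:

$$\bigg|\Big(\frac1{|Z'|}-\frac1{|K|}\Big)\int\zeta-\frac1{|Z'|}\int_{B\setminus Z'}\zeta\bigg|\le C\sqrt\beta .$$

Hence

$$a\le C\sqrt\beta+C|B\setminus Z'|. \tag{2.16}$$

Let $0\le\vartheta\le1$ be smooth, equal to one on $B$ and supported in the doubled ball. The function $v=1_{Z'}+\vartheta(1-1_{Z'})$ has derivative $Dv=(1-\vartheta)D1_{Z'}+(1-1_{Z'})\nabla\vartheta$. Therefore

$$0\le E(v)+\int(V-c_V)v\le\mathcal F(Z')-\int_B\gamma(D1_{Z'})+Ca .$$

Since $|B\setminus Z'|\le a$ is small, the relative isoperimetric inequality gives

$$|B\setminus Z'|\le Ca^{1/d}\int_B\gamma(D1_{Z'})\le Ca^{1/d}(\beta+a).$$

Inserting this into (2.16) and absorbing the term $Ca^{1+1/d}$ yields $a\le C\sqrt\beta$. Adding the estimates for the two choices of $Z'$ completes the proof. ∎

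## 3 Self-Similar Solutions

We return to (1.1). In this section $V=\frac12|x|^2$, so that $F=E+\frac12M$.

### 3.1 The Profile

Let $U=u_K$ be the minimiser of $F$, and put $U_R=\mathsf d_RU$ and $e_*=E(U)$. In particular $U_0=\delta_0$. Minimality under dilations gives

$$M(U)=e_*,\qquad c_V=\tfrac32e_* .$$

For the isotropic total variation, replacing a set by the centred ball of the same volume increases neither its perimeter nor its second moment. Optimising the radius gives

$$K=\{|x|\le(d+2)^{1/3}\},\qquad e_*^3=\frac{d^3}{d+2}.$$

For the anisotropic choice $\gamma(\xi)=\sum_i|\xi_i|$, also used in [6], we apply the one-dimensional result on lines parallel to each axis. This gives $K=[-3^{1/3},3^{1/3}]^d$ and $e_*^3=d^3/3$.

For any norm, the potential $|x|^2/(2R^3)$ has minimal energy $3e_*/(2R)$. Theorem 2.5 with this potential and $R=e_*/E(u)$ shows that every pressure satisfies

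$$\int|\nabla p|^2u\,dx\ge E(u)^4/e_*^3. \tag{3.1}$$

Equality holds for $u=U$ and $p=c_V-V$. In particular, (1.4) holds and is sharp.

### 3.2 Rescaling

For $R\ge0$ define

$$\mathcal D_R(u)=R^3E(u)+\tfrac12M(u)-\tfrac32e_*R^2,$$

with the convention $0\cdot\infty=0$. For $R>0$ this equals $R^2(F(\mathsf d_{1/R}u)-c_V)$. Theorems 2.9 and 2.11 therefore give

$$W_2(u,U_R)^2\le2\mathcal D_R(u),\qquad\|u-U_R\|_{L^1}^2\le CR^{-2}\mathcal D_R(u), \tag{3.2}$$

with $C=C(d,\gamma)$.

**Theorem 3.1.** *Every $\nu\in\mathbb P_2$ with $E(\nu)<\infty$ satisfies*

$$|\partial E|^2(\nu)\ge E(\nu)^4/e_*^3. \tag{3.3}$$

*Further, let $\nu\in\mathbb P_2$, $r\ge0$ and $\epsilon>0$, and define $R>r$ by $R^2(R-r)=\epsilon$. Then every minimiser $u$ of (1.1) has the following properties.*

*(i) If $rE(\nu)\le e_*$, then $RE(u)\le e_*$.*

*(ii) $\mathcal D_R(u)\le\mathcal D_r(\nu)$.*

*Proof.* Let $E_\epsilon$ be the Moreau–Yosida approximation of $E$. We first show that

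$$E_\epsilon(\nu)\le\frac{r^2}{R^2}E(\nu)+\frac{3e_*(R-r)}{2R^2}. \tag{3.4}$$

For $r=0$, use the competitor $\nu*U_R$. For $r>0$, write $v=\mathsf d_R\hat v$ and $\nu=\mathsf d_r\hat\nu$. Expanding the quadratic cost gives

$$W_2(v,\nu)^2=Rr\,W_2(\hat v,\hat\nu)^2+R(R-r)M(\hat v)-r(R-r)M(\hat\nu).$$

With $h=(R-r)/r$, it follows that

$$E(v)+\frac{W_2(v,\nu)^2}{2\epsilon}=\frac1R\Big(F(\hat v)+\frac{W_2(\hat v,\hat\nu)^2}{2h}-\frac r{2R}M(\hat\nu)\Big).$$

A rescaling of this kind is used in [17]. Since $1+h=R/r$, inequality (2.13) becomes (3.4). In the same way, (2.14) becomes (ii) for $r>0$. Both statements are trivial if $r>0$ and $E(\nu)=\infty$.

To prove (3.3), take $r=e_*/E(\nu)$ in (3.4). Then

$$\frac{E(\nu)-E_\epsilon(\nu)}\epsilon\ge\frac{e_*}{R^4}\Big(\frac Rr-\frac12\Big).$$

Letting $\epsilon\to0$ and using (2.2) gives the claim.

Now write $e=E(u)$ and $\omega=W_2(u,\nu)$. By (2.1) and (3.3),

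$$\omega^2\ge\epsilon^2e^4/e_*^3. \tag{3.5}$$

If $rE(\nu)\le e_*$, then (3.4) and (3.5) give

$$e+\frac{\epsilon e^4}{2e_*^3}\le\frac{e_*(3R-r)}{2R^2}.$$

The left side is increasing in $e$, and equality holds at $e=e_*/R$. This proves (i).

It remains to prove (ii) for $r=0$, where $\epsilon=R^3$. Let $\Pi$ be an optimal plan for $(u,\nu)$. The function $s\mapsto\epsilon e/s+\frac12\int|sx-y|^2d\Pi$ is minimal at $s=1$. Hence $\int x\cdot(x-y)\,d\Pi=\epsilon e$, that is,

$$M(u)=M(\nu)+2\epsilon e-\omega^2 .$$

By (3.5) and the inequality $s^4\ge4s-3$, we have $\omega^2\ge4R^3e-3e_*R^2$. Therefore

$$\mathcal D_R(u)=\tfrac12M(\nu)+2R^3e-\tfrac32e_*R^2-\tfrac12\omega^2\le\mathcal D_0(\nu).$$

This completes the proof. ∎

We can now determine all self-similar solutions in the sense of [6, Section 3].

**Corollary 3.2.** *Let $0\le b<1$ and $R^3(1-b)=\epsilon$. A density $u\in\mathbb P_2$ solves (1.1) with datum $\nu=\mathsf d_bu$ if and only if $u=U_R$.*

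*Proof.* Take $r=bR$. If $u$ is such a solution, then $0\le\mathcal D_R(u)\le\mathcal D_r(\nu)=b^2\mathcal D_R(u)<\infty$. Hence $\mathcal D_R(u)=0$ and $u=U_R$. Conversely, $\mathcal D_r(U_r)=0$, so every minimiser for the datum $U_r$ equals $U_R$. ∎

These solutions attract all iterates, whatever the step sizes.

**Corollary 3.3.** *Let $u^0=\nu\in\mathbb P_2$, and let $u^k$ solve (1.1) with datum $u^{k-1}$ and parameter $\epsilon_k>0$. Put $t_k=\sum_{j\le k}\epsilon_j$, and define $R_0=0$ and $R_k^2(R_k-R_{k-1})=\epsilon_k$. Then $t_k\le R_k^3\le3t_k$, and for $k\ge1$,*

$$E(u^k)\le\frac{e_*}{R_k},\qquad W_2(u^k,U_{R_k})^2\le2\mathcal D_{R_k}(u^k)\le M(\nu),\qquad\|u^k-U_{R_k}\|_{L^1}\le\frac{C\sqrt{M(\nu)}}{R_k}.$$

*Proof.* Iterate Theorem 3.1 and apply (3.2). The bounds on $R_k$ follow from $\epsilon_k\le R_k^3-R_{k-1}^3\le3\epsilon_k$. ∎

## 4 Gradient Flows

Let $F=E+\int V$, where either $V=0$ or $V$ satisfies (A). We use the two usual notions of gradient flow from [3].

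**Definition 2.** A curve $u:[0,\infty)\to\mathbb P_2$ with $u(0)=\nu$ is a *flow* of $F$ if one of the following holds.

(a) *Minimising movement.* Along some sequence $\tau\to0$ we have $u_\tau^{\lceil t/\tau\rceil}\to u(t)$ narrowly for every $t$. Here $u^0_\tau=\nu$, and $u_\tau^k$ is a minimiser for $F_\tau(u_\tau^{k-1})$.

(b) *Curve of maximal slope.* The curve is $W_2$-continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$, with metric speed $|u'|$. The function $F(u(t))$ is nonincreasing on $[0,\infty)$ and finite for $t>0$, and

$$-\frac d{dt}F(u)\ge\tfrac12|u'|^2+\tfrac12|\partial F|^2(u)\qquad\text{a.e.}$$

In case (b), the definition of the slope gives $-\frac d{dt}F(u)\le|\partial F|(u)\,|u'|$ almost everywhere. Hence

$$-\frac d{dt}F(u)=|u'|^2=|\partial F|^2(u)\qquad\text{a.e.} \tag{4.1}$$

### 4.1 Flows with a Confining Potential

**Theorem 4.1.** *Assume (A) and $F(\nu)<\infty$, and let $u_K$ be the minimiser of $F$. Every flow of $F$ starting from $\nu$ satisfies*

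$$F(u(t))-c_V\le e^{-2\lambda t}(F(\nu)-c_V).$$

*It converges to $u_K$ at the rate $e^{-\lambda t}$ in $W_2$ and in $L^1$.*

*Proof.* In case (a), iterate (2.14) and use lower semicontinuity. In case (b), (4.1) and (2.15) give $g'\le-2\lambda g$ a.e. for $g=F(u)-c_V$. This suffices, since $g$ is nonincreasing. The distances are controlled by (2.15) and Theorem 2.11. ∎

### 4.2 Convergence to the Self-Similar Solution

**Theorem 4.2.** *For every $\nu\in\mathbb P_2$ there is a $W_2$-continuous minimising movement of $E$ starting from $\nu$. Let $U$ and $e_*$ be as in Section 3.1, and let $R(t)=(3t)^{1/3}$. Every flow of $E$ starting from $\nu$ satisfies, for all $t>0$,*

$$E(u(t))\le\frac{e_*}{R(t)},\qquad W_2(u(t),U_{R(t)})\le\sqrt{M(\nu)},\qquad\|u(t)-U_{R(t)}\|_{L^1}\le\frac{C\sqrt{M(\nu)}}{t^{1/3}}, \tag{4.2}$$

*with $C=C(d,\gamma)$. The only flow starting from $\delta_a$ is $U_{R(t)}(\cdot-a)$. For this flow the first two bounds are equalities, and if $a\ne0$ the third has the exact order as $t\to\infty$.*

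*Proof. Existence.* Consider the scheme with constant step $\tau$. By (3.4) with $r=0$, we have $W_2(u^1,\nu)^2\le3e_*\tau^{2/3}$. Minimality gives $W_2(u^j,u^{j-1})^2\le2\tau(E(u^{j-1})-E(u^j))$. For $1\le k<l$, the Cauchy–Schwarz inequality and Corollary 3.3 then yield

$$W_2(u^k,u^l)^2\le2(t_l-t_k)E(u^k)\le2e_*(t_l-t_k)\,t_k^{-1/3}.$$

Summing over dyadic ranges of indices gives $W_2(u^k,\nu)\le Ct_k^{1/3}$. Bounded subsets of $\mathbb P_2$ are narrowly relatively compact. The Arzelà–Ascoli argument of [3, Proposition 3.3.1] thus produces a limit curve, which is $W_2$-continuous on $[0,\infty)$.

In view of (3.2), the estimates (4.2) follow from

$$E(u(t))\le e_*/R(t),\qquad\mathcal D_{R(t)}(u(t))\le\tfrac12M(\nu). \tag{4.3}$$

*Minimising movements.* For the radii of Corollary 3.3 we have $R_j-R_{j-1}\le\tau^{1/3}$ and

$$3\tau-(R_j^3-R_{j-1}^3)=(R_j-R_{j-1})^2(2R_j+R_{j-1}).$$

Summation gives $0\le3t_k-R_k^3\le3R_k^2\tau^{1/3}$. So $R_{\lceil t/\tau\rceil}\to R(t)$, and (4.3) follows from Corollary 3.3 by lower semicontinuity.

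*Curves of maximal slope.* Put $e(t)=E(u(t))$. By (4.1) and (3.3), $e'\le-e^4/e_*^3$ almost everywhere. The function $e^{-3}$ is nondecreasing, so $e(t)^{-3}\ge3t/e_*^3$. This is the first bound in (4.3).

For a.e. $t$ there is a vector field $\mathbf v\in L^2(u(t))$ with $\|\mathbf v\|=|u'|(t)$ and

$$W_2\big(u(t+s),(\mathrm{id}+s\mathbf v)_\#u(t)\big)=o(s),$$

see [3, Proposition 8.4.6]. Fix $\alpha\in\mathbb R$. As $s\downarrow0$, the measure $\mathsf d_{1+\alpha s}u(t+s)$ lies within distance $s\|\mathbf v+\alpha x\|+o(s)$ of $u(t)$. By (4.1), its total variation is $e-s(\|\mathbf v\|^2+\alpha e)+o(s)$. Since $|\partial E|(u(t))=\|\mathbf v\|>0$, we obtain

$$\|\mathbf v\|^2+\alpha e\le\|\mathbf v\|\,\|\mathbf v+\alpha x\|.$$

Equality holds at $\alpha=0$, and differentiating there gives $\int x\cdot\mathbf v\,du(t)=e$. Thus $\frac d{dt}M(u)=2e\le2e_*/R$. Integration yields $M(u(t))\le M(\nu)+e_*R(t)^2$, and the second bound in (4.3) follows.

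*Dirac masses.* For $\nu=\delta_0$, (4.2) gives $u(t)=U_{R(t)}$. The case $\nu=\delta_a$ follows by translation, and the two equalities are immediate. Finally,

$$R\,\|U_R(\cdot-a)-U_R\|_{L^1}\to|a\cdot DU|(\mathbb R^d)\qquad\text{as }R\to\infty,$$

and this limit is positive for $a\ne0$. ∎

**Remark 4.3.** Besides monotonicity of the energy, the argument for curves of maximal slope uses only $e'\le-e^4/e_*^3$ and $M'=2e$. By (3.1) and (2.3), it therefore also applies to $W_2$-continuous distributional solutions of $\partial_tu=\nabla\cdot(u\nabla p)$ with two properties. For a.e. $t$, the density $u(t)$ is compactly supported with pressure $p(t)$. For $0<s<t$, the energy inequality $E(u(t))+\int_s^t\!\int|\nabla p|^2u\le E(u(s))<\infty$ holds.

## 5 Conclusions

On $\mathbb R^d$, total variation regularised optimal transport favours exactly one shape for each norm. Uniform densities on its dilates lose total variation at the slowest possible rate. They attract every datum with finite second moment, both under the flow and under the iterated variational problem when the sum of the steps diverges. These facts follow from the sharp inequality (1.3), which takes the place of geodesic convexity.

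Our estimates hold for all flows, but we have proved uniqueness only for flows issued from Dirac masses. Uniqueness for general data, and faster rates after centring and under stronger moment assumptions, are not settled here.
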